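# Sequential Sensing Over a Finite Horizon With Limited Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker senses $N$ resources in unknown binary states, one per slot. Each resource she utilizes pays a reward or a penalty in every slot until a deadline $L$. We ask how often she must switch between resources to come close to the optimal utility. For identical resources, a budget of $S\ge N-1$ switches costs $\Theta(\log^{(q)}L)$, where the logarithm is iterated $q=\lfloor S/(N-1)\rfloor$ times, and we compute the leading constant. For arbitrary resources we determine the order of the loss, uniformly in $S$ and $L$. A bounded loss takes $(N-m)\log^*L+O(1)$ switches, where $m$ is the number of distinct priorities among the resources. If each switch has a fixed price $\kappa$, the minimal regret is $A\log L+B\log\log L+\kappa\beta\log^*L+O(1)$, with explicit $A$, $B$ and $\beta$. The lower bounds hold for all policies and are attained by threshold rules in closed form.

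## I. Introduction

Ferrari, Zhao and Scaglione [1] study a decision maker who has $L$ slots in which to sense and utilize $N$ resources. Each resource is good or bad, and only one can be sensed per slot. Their model allows a test to be suspended and resumed later. It neither limits nor charges for such switches, although in a cognitive radio each one retunes the receiver. We ask how much of this freedom is needed: how much utility is lost when only $S$ switches are allowed?

Two identical resources that both look bad show the mechanism. Neither can be safely discarded until the log-odds against it reach about $\log L$. Driving the first to log-odds $y$ takes on the order of $y$ slots, and this delay is costly if the second is in fact good. The delay is harmless only when the second is good with probability about $1/y$, that is, when its log-odds are already $\log y$. Bringing the second to $\log y$ requires in turn that the first be at $\log\log y$, and so on. The two tests must therefore alternate along a tower of exponentials.

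### A. Main Results

Call the product of a resource's reward rate and the divergence $D(f_0^i\|f_1^i)$ of its observations its *priority*. Let $m$ be the number of distinct priorities. Section III proves three theorems.

1. **A hard budget (Theorem 1).** With $N-1\le S\le 2N-3$ switches, the loss relative to the optimal policy has order $\log L$. With $2N-2$ switches it is bounded if $m=N$. If $m<N$ it has order $\log\log L$, and every further $N-m$ switches replace it by its logarithm.
2. **A price per switch (Theorem 2).** A policy with bounded loss, and in particular the optimal policy, makes at least $\beta\log^*L-O(1)$ switches on average. The explicit coefficient $\beta$ is sharp. This determines the optimal regret under a fixed switching cost up to an additive constant.
3. **The leading constant (Theorem 3).** For identical resources and every fixed $S\ge N-1$, we find the loss up to a factor $1+o(1)$. The constant is given by a reflected random walk.

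Section IV applies these results to spectrum sensing and anomaly detection.

### B. Related Work

The paper [1] establishes a two-threshold structure for the optimal policy and notes that regret $O(\log L)$ is achievable. It regards a concatenation of sequential probability ratio tests (SPRTs) as optimal when $L\to\infty$. This holds for the utility per slot, but not for the regret.

The two extremes of our question have been studied for anomaly detection with holding costs. Cohen, Zhao and Swami [2] find the optimal order of tests that cannot be interrupted. Cohen and Zhao [3] allow unlimited switching and give a first-order optimal index policy.

The closest policy to ours is that of Xing and Fellouris [4]. It makes one pass with a mild rejection threshold before completing the tests, and it is first-order optimal for the successive detection times. Algorithm 1 with $q=2$ is a version of their rule. The order in which we confirm good resources is Smith's rule [5].

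Switching costs in active testing with a single terminal decision are treated in [6] and [7], again to first order. In our problem a first-order analysis cannot distinguish any two budgets $S\ge 2N-2$.

Two results from other areas have a similar shape. Simchi-Levi and Xu [8] show that the minimax regret exponent of a $K$-armed bandit changes once every $K-1$ switches. Agarwal, Agarwal, Assadi and Khanna [9] obtain iterated-logarithm trade-offs between rounds and samples for finding the most biased coins, and tower-like schedules appear in that work. Their logarithms are of the number of coins. Ours are of the horizon, and they appear already with two resources. To our knowledge, the trade-off in Theorems 1–3 is new.

## II. Problem Formulation

### A. Problem Statement

We use the model of [1]. The resources are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. Their states $s_i\in\{0\text{ (good)},1\text{ (bad)}\}$ are independent, with $P(s_i=0)=\omega_i\in(0,1)$. Given the states, all samples are independent, and those of resource $i$ have density $f^i_{s_i}$. We assume that $\log(f_1^i/f_0^i)$ has a finite second moment under both densities, and that
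$$I_i=D(f_0^i\|f_1^i)>0,\qquad J_i=D(f_1^i\|f_0^i)>0 .$$

At each time $k=0,1,\dots$, a policy $\pi$ may decide on any pending resources. It then senses one resource $\phi_k$ that is still pending, if there is one. Policies may randomize. Resource $i$ is decided at a time $\tau_i\le L-1$, when it is utilized ($\delta_i=0$) or discarded ($\delta_i=1$). A utilized resource pays $r_i>0$ per remaining slot if good, and costs $\rho_i>0$ per remaining slot if bad. Each sample costs $c\ge0$.

With $\tilde\tau=\max_i\tau_i$, the regret against a genie who knows the states is
$$\Psi(\pi)=E\Big[c\tilde\tau+\sum_j r_j\tau_j1_{\{s_j=0\}}+\sum_j(L-\tau_j)\big(r_j1_{\{s_j=0,\delta_j=1\}}+\rho_j1_{\{s_j=1,\delta_j=0\}}\big)\Big].\tag{1}$$
Let $\Psi^*=\inf_\pi\Psi(\pi)$. Then $\Delta(\pi)=\Psi(\pi)-\Psi^*$ is the expected utility that $\pi$ loses relative to the optimum. The number of switches is $H=\#\{1\le k<\tilde\tau:\phi_k\ne\phi_{k-1}\}$, and we study
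$$\Delta_S(L)=\inf\{\Delta(\pi):H\le S\text{ almost surely}\}.$$
A *visit* is a maximal run of slots spent on one resource. A *return* is a visit other than the first to its resource.

Logarithms are natural. Put $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log x)$ otherwise. Define $\ell_0=L$, $\ell_t=\max\{1,\log\ell_{t-1}\}$ and $\ell_\infty=1$. Then
$$\log^*\ell_t=(\log^*L-t)^+,\qquad \ell_{t-1}\le e^{\ell_t},\qquad \ell_{t-1}=e^{\ell_t}\ge2\ell_t\ \text{ if }\ell_t>1.\tag{2}$$

The priority of resource $i$ is $g_i=r_iI_i$, and we number the resources so that $g_1\ge\dots\ge g_N$. Resources of equal priority form a *class*, and there are $m$ classes. Let $b$ be the number of bad resources and $b_{\mathcal G}$ the number in class $\mathcal G$. Set
$$\chi=\sum_{\mathcal G}(b_{\mathcal G}-1)^+,\qquad \beta=E\chi=\sum_i(1-\omega_i)-\sum_{\mathcal G}\Big(1-\prod_{i\in\mathcal G}\omega_i\Big).$$
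Thus $\beta>0$ exactly when $m<N$. We also need
$$A=\sum_i\Big[\frac{(c+r_i)\omega_i}{I_i}+\frac{c(1-\omega_i)}{J_i}\Big]+\sum_{i<j}\frac{\omega_i\omega_jr_j}{I_i},\qquad B=\sum_{g_i>g_j}\frac{(1-\omega_i)\omega_jr_j}{J_i}.$$
The critical budgets are
$$S_0=0,\qquad S_1=N-1,\qquad S_q=2(N-1)+(q-2)(N-m)\quad(q\ge2),$$
and we put $q(S)=\sup\{q:S_q\le S\}$, which may be infinite.

Throughout, the instance is fixed and $L\ge L_0$. The constant $L_0$, the constants $C$ (which change from line to line) and those in $O(\cdot)$ depend only on the instance. We write $E[Z;G]$ for $E[Z1_G]$.

### B. A Random Walk Formulation

Draw an infinite sample sequence $o_{i,1},o_{i,2},\dots$ for each resource in advance, and let
$$Y_i^{(n)}=\log\frac{1-\omega_i}{\omega_i}+\sum_{v=1}^n\log\frac{f_1^i(o_{i,v})}{f_0^i(o_{i,v})}.$$
The following quantities do not depend on the policy:
$$M_i=\sup_{n\ge0}Y_i^{(n)},\qquad \nu_i(a)=\inf\{n\ge0:Y_i^{(n)}\ge a\},\qquad \nu_i=\inf\{n\ge0:|Y_i^{(n)}|\ge\ell_1\}.$$

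The *depth* $Y_i[k]$ is the value of the walk after the samples of $i$ taken before time $k$. Let $\sigma_i\le\infty$ be the first time at which $|Y_i[k]|\ge\ell_1$, and put $X_i[k]=Y_i[k\wedge\sigma_i]$. Let $T_{ij}\le\nu_i$ be the number of samples of $i$ taken before $\tau_j\wedge\sigma_i$. We use four standard facts.

**(F1)** Given the history at a finite stopping time, the states are independent, and $s_i=0$ has probability $w(Y_i)$, where $w(y)=1/(1+e^y)$. We write $h(y)=\min\{w(y),1-w(y)\}=1/(1+e^{|y|})$.

**(F2)** Wald's identity gives
$$E\big[X_i[\tau_j]-Y_i[0]\,\big|\,\mathbf s\big]=\begin{cases}J_i\,E[T_{ij}\mid\mathbf s]&\text{if }s_i=1,\\-I_i\,E[T_{ij}\mid\mathbf s]&\text{if }s_i=0.\end{cases}$$
Given a state vector $\mathbf s$ with $s_i=1$, the process $X_i$ is a uniformly integrable submartingale. Both statements hold without a deadline, because $E\nu_i<\infty$.

**(F3)** The maximal inequality for likelihood ratios gives a constant $C_0$ with
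$$P(M_i\ge y\mid s_i=0)\le C_0e^{-y},\qquad P\big(\inf_nY_i^{(n)}\le-y\mid s_i=1\big)\le C_0e^{-y}.$$

**(F4)** Lorden's inequality [10] states that a random walk with increments $Z$ and $EZ>0$ overshoots any level at or above its starting point by at most $E[(Z^+)^2]/EZ$ in expectation. With Wald's identity, this gives for $a\ge0$
$$E[\nu_i(a)\mid s_i=1]\le \frac a{J_i}+C,\quad E[\nu_i\mid s_i=1]\le\frac{\ell_1}{J_i}+C,\quad E[\nu_i\mid s_i=0]\le\frac{\ell_1}{I_i}+C .$$
The expected exit time from $(-\ell_1,\ell_1)$ is at most $C\ell_1$ from every starting point. By the Markov property, $E\nu_i^2\le C\ell_1^2$.

## III. Sequential Sensing With Limited Switching

### A. The Structure of Near-Optimal Policies

For $i\ne j$, let $\theta_{ij}=\ell_2$ if $g_i>g_j$, and $\theta_{ij}=0$ otherwise. Define
$$\mathcal E=L\sum_iE\,h(X_i[\tau_i]),\qquad W_{ij}=E\big[(X_i[\tau_j]-\theta_{ij})^+;\ s_i=1,\ s_j=0\big].$$
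The quantity $\mathcal E$ measures premature decisions. The quantity $W_{ij}$ measures the work spent on a bad resource $i$, beyond the allowance $\theta_{ij}$, while a good resource $j$ waits.

**Lemma 1.** *There is an $\epsilon>0$, depending only on the instance, such that every policy satisfies*
$$\Psi(\pi)\ge A\ell_1+B\ell_2+\sum_{i\ne j}\frac{r_j}{J_i}W_{ij}+\epsilon\mathcal E-C .$$

*Proof.* The delay in (1) is split into contributions of pairs of resources, and each is bounded by Wald's identity. See Appendix A. ∎

For $1\le\lambda\le L$, let $\Omega_\lambda$ be the event that both of the following hold:
$$(2s_i-1)X_i[\tau_i]\ge\log(L/\lambda)\quad\text{for all }i,\tag{3}$$
$$X_i[k]-\theta_{ij}\le\lambda e^{Y_j[k]}\quad\text{for all distinct bad }i,j\text{ and all }k\le\tau_j.\tag{4}$$
Condition (3) says that every test is carried nearly to completion. Condition (4) says that no bad resource gets more than exponentially ahead of another, apart from its allowance.

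**Lemma 2.** *For every policy, $P(\Omega_\lambda^c)\le\big(2\mathcal E+\sum_{i\ne j}W_{ij}\big)/\lambda$.*

*Proof.* Put $u=\log(L/\lambda)\ge0$ and condition on the history at $\tau_i\wedge\sigma_i$, with $x=X_i[\tau_i]$. If $|x|\ge u$, then (3) fails for $i$ with probability at most $h(x)$. If $|x|<u$, then $1\le2e^uh(x)$. Hence (3) fails with probability at most $2\mathcal E/\lambda$.

Fix $i\ne j$. Let $V$ be the event that the inequality in (4) is violated at some $k\le\tau_j$. Let $t$ be the first such time, with $t=\tau_j$ outside $V$. The submartingale property in (F2), followed by (F1) and $w(y)=e^{-y}(1-w(y))$, gives
$$\begin{aligned}W_{ij}&\ge E\big[(X_i[t]-\theta_{ij})^+;V,\,s_i=1,\,s_j=0\big]\\&=E\big[(X_i[t]-\theta_{ij})^+e^{-Y_j[t]};V,\,s_i=s_j=1\big]\ \ge\ \lambda P(V,\,s_i=s_j=1).\end{aligned}$$
Summing over the pairs completes the proof. ∎

Only one depth moves at a time, so a path that obeys (4) must change resource often. Let $K=4\exp(1+\max_i|Y_i[0]|)$.

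**Lemma 3.** *Let $q\ge1$ and $1\le\lambda\le\ell_{q-1}/K$, and put $y_t=\log\frac{\ell_{t-1}}{4\lambda}$ for $1\le t\le q$. Let $U$ be the number of bad resources $i$ that end their first visit with $X_i<y_q$. On $\Omega_\lambda$, every resource is sensed and*
$$H\ge N-1+U+1_{\{q\ge2\}}\big[(b-1)^++(q-2)\chi\big].$$

*Proof.* We count returns according to the depth at which they begin. See Appendix B. ∎

### B. A Low-Complexity Policy

Our policy runs the same SPRT on every resource. It utilizes $i$ as soon as $Y_i\le-\ell_1$ and discards $i$ as soon as $Y_i\ge\ell_1$. Resources still pending at time $L-1$ are discarded. The tests are interleaved by two operations.

- **Probe$(i,a)$:** sense $i$ for as long as it is pending and $Y_i<a$.
- **Sweep$(\mathcal G,a)$:** apply Probe$(i,a)$ once to every $i\in\mathcal G$. Start with the most recently sensed resource if it belongs to $\mathcal G$, and take the others in increasing order.

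The levels are $a_1=\ell_1$, $a_2=\ell_2$, and $a_t=\ell_t+\ell_{t+1}$ for $t\ge3$. They are nonincreasing in $t$ when $L\ge L_0$.

> **Algorithm 1** (parameter $2\le q\le\log^*L$)
>
> 1. For each class $\mathcal G$, in decreasing order of priority, run Sweep$(\mathcal G,a_t)$ for $t=q,q-1,\dots,2$.
> 2. Run Sweep$(\mathcal N,a_1)$.

**Lemma 4.** *Algorithm 1 satisfies*
$$H\le S_q,\qquad EH\le\beta q+C,\qquad \Psi\le A\ell_1+B\ell_2+C\ell_q .$$

*Proof.* A good resource survives the sweep at level $a_t$ with probability $O(e^{-a_t})$, and it then waits $O(a_{t-1})$ slots. These products have a bounded sum. See Appendix C. ∎

### C. Asymptotic Regret

Lemma 1, and Lemma 4 with $q=\log^*L$, give the benchmark
$$\Psi^*=A\ell_1+B\ell_2+O(1).\tag{5}$$
Lemmas 1 and 2 then show that every policy satisfies
$$\sum_{i\ne j}\frac{r_j}{J_i}W_{ij}\le\Delta(\pi)+C,\qquad P(\Omega_\lambda^c)\le\frac{C(1+\Delta(\pi))}{\lambda}.\tag{6}$$

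**Theorem 1.** *For all $L\ge L_0$ and all integers $S\ge0$,*
$$C^{-1}\ell_{q(S)}\le1+\Delta_S(L)\le C\,\ell_{q(S)},$$
*where $C$ depends on neither $S$ nor $L$.*

*Proof.* Write $q=q(S)$. If $q=0$, discarding everything has regret $O(L)$. If $q=1$, the single operation Sweep$(\mathcal N,a_1)$ uses at most $N-1$ switches and has regret $O(\ell_1)$ by (F3) and (F4). If $q\ge2$, use Algorithm 1 with parameter $\min\{q,\log^*L\}$, together with (5). This proves the upper bound.

The lower bound is trivial if $\ell_q<K$. Otherwise $q$ is finite, and we apply Lemma 3 with $q+1$ in place of $q$ and $\lambda=\ell_q/K$. When all resources are bad, $b=N$ and $\chi=N-m$, so $H\ge S_{q+1}>S$ on $\Omega_\lambda$. For a policy with $H\le S$, the all-bad event is therefore contained in $\Omega_\lambda^c$, up to a null set. By (6),
$$\prod_i(1-\omega_i)\le\frac{CK(1+\Delta(\pi))}{\ell_q}.$$
This is the required bound. ∎

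By (2) and the definition of $q(S)$, Theorem 1 has the following consequences.

**Corollary 1.**

1. *A fixed budget $S$ permits regret $(1+o(1))\Psi^*$ if and only if $S\ge2N-2$.*
2. *If $m=N$, the budget $2N-2$ already gives a bounded loss.*
3. *If $m<N$, a budget $S(L)$ gives a bounded loss if and only if $S(L)\ge(N-m)\log^*L-O(1)$.*

We next count switches on average, and then charge for them.

**Theorem 2.** *Every policy satisfies*
$$EH\ge\beta\big(\log^*L-\log^*\Delta(\pi)\big)-C.\tag{7}$$
*Moreover, uniformly in $0\le\kappa\le L$,*
$$\inf_\pi\{\Psi(\pi)+\kappa EH\}=A\log L+B\log\log L+\kappa\beta(\log^*L-\log^*\kappa)+O(1+\kappa).\tag{8}$$

*Proof.* Write $\Delta=\Delta(\pi)$ and $\lambda_t=\ell_t/K$. The indices $t\ge1$ with $\lambda_t\ge1+\Delta$ form a possibly empty range $1,\dots,T$. For such $t$, Lemma 3 with $q=t+1$ gives $H\ge t\chi$ on $\Omega_{\lambda_t}$, because $(b-1)^+\ge\chi$. Hence $H\ge\chi\sum_{t=1}^T1_{\Omega_{\lambda_t}}$. By (6) and (2),
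$$EH\ge\beta T-NC(1+\Delta)\sum_{t=1}^T\lambda_t^{-1}\ge\beta T-C .$$
Since $x^2\le e^x$ for $x\ge0$, we have $\log^*(xy)\le1+\max\{\log^*x,\log^*y\}$. So $\ell_{T+1}<K(1+\Delta)$ and (2) give $T\ge\log^*L-\log^*\Delta-C$. This proves (7).

For the lower bound in (8), write $\Delta=(1+\kappa)u$. Then $\log^*\Delta\le\log^*\kappa+\log^*u+2$, and (7) gives
$$\Delta+\kappa EH\ge\kappa\beta(\log^*L-\log^*\kappa)+(1+\kappa)(u-\beta\log^*u)-C\kappa .$$
The function $u-\beta\log^*u$ is bounded below, so (5) yields the claim.

For the upper bound, use Algorithm 1. Take $q=\log^*L$ if $\kappa\le1$, and $q=\max\{2,\log^*L-\log^*\kappa+1\}$ otherwise. In both cases $q\le\log^*L-\log^*\kappa+2$, and $\ell_q\le1+\kappa$ by (2). Lemma 4 completes the proof. ∎

### D. The Exact Loss for Identical Resources

Suppose all resources share the same $\omega,r,\rho,f_0,f_1$, and let $J=D(f_1\|f_0)$. Write
$$S=q(N-1)+p,\qquad q\ge1,\quad 0\le p\le N-2,$$
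so that $q=q(S)$.

The $p$ spare switches act as tokens. A token allows a resource that looks bad to be set aside early, at the price of one extra return. A resource that is utilized on its first visit needs no returns, and so it frees $q-1$ tokens. This leads to the reflected walk
$$z_0=p,\qquad z_n=\begin{cases}z_{n-1}+q-1&\text{with probability }\omega,\\(z_{n-1}-1)^+&\text{with probability }1-\omega,\end{cases}\tag{9}$$
with independent steps, and to the following policy.

> **Algorithm 2**
>
> 1. Set $z=p$.
> 2. For $i=1,\dots,N$: run Probe$(i,a_{q+1})$ if $z>0$, and Probe$(i,a_q)$ if $z=0$. If $i$ was utilized, replace $z$ by $z+q-1$. Otherwise replace $z$ by $(z-1)^+$.
> 3. Run Sweep$(\mathcal N,a_t)$ for $t=q,q-1,\dots,1$.

**Theorem 3.** *For identical resources and fixed $S\ge N-1$,*
$$\lim_{L\to\infty}\frac{\Delta_S(L)}{\log^{(q)}L}=\frac{r\omega(1-\omega)}{J}\,\Gamma,\qquad \Gamma=\sum_{n=1}^{N-1}(N-n)\,P(z_{n-1}=0)>0,$$
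*and Algorithm 2 attains the limit.*

*Proof.* Positivity follows from $P(z_p=0)\ge(1-\omega)^p$. Appendix D analyzes Algorithm 2. Appendix E proves the converse, whose main point is that a policy cannot spend tokens it has not yet earned, because all unvisited resources may be bad. ∎

**Remark 1.** For $N=2$, Theorem 3 reads $\Delta_S(L)\sim\frac{r\omega(1-\omega)}J\log^{(S)}L$, so each additional switch applies one more logarithm. For $S=N-1$, the budget of concatenated SPRTs, it gives $\Gamma=\binom N2$.

## IV. Applications

### A. Sequential Spectrum Sensing

In the Rayleigh fading model of [1], the samples are exponential. The ratio of their means on a busy and an idle channel is $1+\bar\zeta_i$. Our moment assumption holds, with
$$I_i=\log(1+\bar\zeta_i)-\frac{\bar\zeta_i}{1+\bar\zeta_i},\qquad J_i=\bar\zeta_i-\log(1+\bar\zeta_i).$$

Take four channels with the single-channel parameters used in [1]: $\omega=1/2$, $r=2$ and $\bar\zeta=3$. Then $r\omega(1-\omega)/J\approx0.310$, and (9) gives the following values of $\Gamma$ for $S=3q+p$.

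| Order of the loss | $p=0$ | $p=1$ | $p=2$ |
|---|---|---|---|
| $\log L$ ($q=1$) | $6$ | $7/4$ | $1/4$ |
| $\log\log L$ ($q=2$) | $9/2$ | $5/4$ | $1/4$ |
| $\log^{(q)}L$ ($q\ge3$) | $17/4$ | $5/4$ | $1/4$ |

Two retunings beyond the three used by concatenated SPRTs divide the asymptotic loss by 24. These values are limits, and for $q\ge2$ they should not be read as estimates at practical horizons.

### B. Anomaly Detection

In the problem of [3] with one probe per slot, an abnormal process $i$ costs $r_i>0$ per slot until its state is declared. There is no deadline. Write $s_i=0$ for "abnormal". The objective is $E\sum_ir_i\tau_i1_{\{s_i=0\}}$, and we require finite decision times and both error probabilities of every process to be at most $\alpha$.

**Corollary 2.** *Put $c=0$ and $L=C_0/\alpha$, let $\Psi$ denote this objective, and take all infima over policies that meet the error constraints. Then Theorem 1 (for $S\ge N-1$), Theorem 2 and Theorem 3 hold.*

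*Proof.* Run without a deadline, our policies meet the constraints by (F3), and their cost is bounded by the right side of (14) below. Conversely, a feasible policy has $Eh(Y_i[\tau_i])\le\alpha$, and hence $\mathcal E\le N(C_0+1)$. Since $\tau_j\ge\sum_iT_{ij}$, inequality (10) below holds with $\epsilon=1$. The proofs use the objective and the deadline only through (10) and (14). ∎

For equal error levels, this sharpens the first-order result of [3] to an additive constant. It also covers the budgets between the uninterrupted tests of [2] and the unlimited switching of [3].

## V. Conclusions

We determined the order of the utility lost under every switching budget in the model of [1], and the optimal regret under a switching cost. Distinct priorities need only $2N-2$ switches for a bounded loss. Equal priorities force the number of switches to grow like $\log^*L$, with sharp coefficients both in the worst case and on average.

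The instance is fixed throughout, and our constants depend on $N$ and on the gaps between distinct priorities. We have not determined the leading constant of $\Delta_S(L)$ for nonidentical resources.

## Appendix

### A. Proof of Lemma 1

*Step 1: removing the deadline.* Let $\epsilon=\frac14\min_j\min\{r_j,\rho_j\}$. Condition on the history at $\tau_j$, and evaluate $w$ and $h$ at $Y_j[\tau_j]$. The terms of (1) that belong to $j$ have conditional expectation at least
$$r_jw\tau_j+4\epsilon(L-\tau_j)h\ \ge\ r_jw\,(\tau_j\wedge\tfrac L2)+2\epsilon Lh .$$
Here we used $r_jw\ge4\epsilon h$ and $(\tau_j-L/2)^++L-\tau_j\ge L/2$. Also $h(Y_j[\tau_j])\ge h(X_j[\tau_j])-1/L$.

With $\nu=\sum_i\nu_i$, we have $\sum_iT_{ij}\le\tau_j\wedge\nu$. Therefore
$$\tau_j\wedge\tfrac L2\ge\sum_iT_{ij}-(\nu-\tfrac L2)^+ .$$
By (F4), $E(\nu-L/2)^+\le E\nu^2/(2L)\le C$. Since $\tilde\tau\ge\sum_iT_{ii}$, we obtain
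$$\Psi(\pi)\ge c\sum_iET_{ii}+\sum_{i,j}r_jE[T_{ij};s_j=0]+2\epsilon\mathcal E-C.\tag{10}$$

*Step 2: an elementary inequality.* Let $0<\eta\le1$ and $C_\eta=1+\log(1/\eta)$. For $u\ge0$ and all real $y$,
$$(1-w(y))(u-y)^+\le\eta e^uh(y)+C_\eta.\tag{11}$$
To see this, use $x^+\le\eta e^x+\log(1/\eta)$. If $y\ge0$, take $x=u-y$ and note that $(1-w(y))e^{-y}=h(y)$. If $y<0$, the left side equals $(u+|y|)h(y)$; take $x=u$ and note that $|y|h(y)\le1$.

Let $F_i=\big(\ell_1-(2s_i-1)X_i[\tau_i]\big)^+$. Apply (F1) at $\tau_i\wedge\sigma_i$, and apply (11) with $u=\ell_1$ at $y=\pm X_i[\tau_i]$. This gives
$$EF_i\le2\eta\mathcal E+2C_\eta .$$
Below, $\mathcal R$ denotes a quantity of the form $C(\eta\mathcal E+C_\eta)$, with $C$ independent of $\eta$.

*Step 3: single resources and pairs of good resources.* If $s_i=1$, then $X_i[\tau_i]\ge\ell_1-F_i$. If $s_i=0$, then for every $j$, including $j=i$,
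$$-X_i[\tau_j]\ge\ell_11_{\{\tau_i\le\tau_j\}}-F_i-M_i^+ .$$
Moreover $E[M_i^+;s_i=0]\le C$ by (F3). Hence (F2) gives
$$E[T_{ii};s_i=1]\ge\frac{(1-\omega_i)\ell_1}{J_i}-\mathcal R,\qquad E[T_{ii};s_i=0]\ge\frac{\omega_i\ell_1}{I_i}-\mathcal R .$$

For $i<j$, let $P_{ij}=P(s_i=s_j=0,\ \tau_j<\tau_i)$ and $\gamma_{ij}=r_i/I_j-r_j/I_i$. Note that $\gamma_{ij}\ge0$, with strict inequality when $g_i>g_j$. The same bound, used for $(i,j)$ and for $(j,i)$, gives
$$E[r_jT_{ij}+r_iT_{ji};s_i=s_j=0]\ge\frac{\omega_i\omega_jr_j}{I_i}\ell_1+\gamma_{ij}\ell_1P_{ij}-\mathcal R.\tag{12}$$

*Step 4: a bad and a good resource.* Let $i\ne j$, $G=\{s_i=1,s_j=0\}$ and $X=X_i[\tau_j]$. By (F2),
$$J_iE[T_{ij};G]\ge\theta_{ij}P(G)+W_{ij}-E[(\theta_{ij}-X)^+;G]-C .$$
By (F1) at $\tau_j\wedge\sigma_i$ and (11),
$$E[(\theta_{ij}-X)^+;G]\le\eta e^{\theta_{ij}}E[h(X);s_j=0]+C_\eta .$$
If $\theta_{ij}=0$, the right side is at most $1+C_\eta$.

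Otherwise $g_i>g_j$ and $e^{\theta_{ij}}=\ell_1$. On $\{\tau_j\ge\tau_i\wedge\sigma_i\}$ we have $X=X_i[\tau_i]$. On the complement, $h(X)\le w(Y_i[\tau_j])$ and $\tau_j<\tau_i$. So (F1) at $\tau_j$ gives $E[h(X);s_j=0]\le\mathcal E/L+P_{ij}$.

In both cases,
$$r_jE[T_{ij};G]\ge\frac{r_j}{J_i}\big[(1-\omega_i)\omega_j\theta_{ij}+W_{ij}\big]-C\eta\ell_1P_{ij}1_{\{g_i>g_j\}}-\mathcal R.\tag{13}$$

*Step 5: summation.* Insert the single-resource bounds, (12) and (13) into (10). The result is
$$\Psi(\pi)\ge A\ell_1+B\ell_2+\sum_{i\ne j}\frac{r_j}{J_i}W_{ij}+(2\epsilon-C\eta)\mathcal E+\sum_{g_i>g_j}(\gamma_{ij}-C\eta)\ell_1P_{ij}-CC_\eta .$$
Fix $\eta$ so small that $C\eta\le\epsilon$, and $C\eta\le\gamma_{ij}$ whenever $g_i>g_j$. ∎

### B. Proof of Lemma 3

For $1\le t\le q-1$ we have $\ell_t\ge4\lambda>1$, and so
$$y_t=\ell_t-\log(4\lambda)\ge\ell_t-\log\ell_t\ge\ell_t/2 .$$
Also $y_1>\dots>y_q>\max_i|Y_i[0]|$.

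Work on $\Omega_\lambda$. By (3), $|X_i[\tau_i]|>y_1$ for every $i$. Hence every resource is sensed, and $H$ equals $N-1$ plus the number of returns.

We use the following observation. If $j$ is bad and $X_j[k]<y_1$, then $X_j$ must still move after time $k$, by (3). Consequently $k<\tau_j\wedge\sigma_j$, we have $Y_j[k]=X_j[k]$, and $j$ will be sensed again. In particular, the resources counted by $U$ give $U$ returns that begin at a depth below $y_q$.

Now fix $1\le t\le q-1$. Let $\mathcal B$ be the set of all bad resources if $t=1$, and the set of bad members of one class if $t\ge2$. Suppose $|\mathcal B|\ge2$. Let $k$ be the first time at which some $i\in\mathcal B$ has $X_i[k]\ge y_t$. This time exists by (3). Since $k\ge1$ and only one depth moves at a time, $i$ is unique and $\phi_{k-1}=i$.

The observation applies to every other $j\in\mathcal B$, and (4) gives
$$\lambda e^{Y_j[k]}\ge y_t-\theta_{ij}\ge\ell_t/4 .$$
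For the last step, $\theta_{ij}=0$ when $t\ge2$, and $\theta_{ij}\le\ell_2\le\ell_1/4$ when $t=1$.

Thus $Y_j[k]\in[y_{t+1},y_t)$. This differs from $Y_j[0]$, so $j$ has already been visited. It was not sensed in slot $k-1$, and it will be sensed again. We have found $|\mathcal B|-1$ returns that begin at a depth in $[y_{t+1},y_t)$.

This gives $(b-1)^+$ returns for $t=1$, and $\chi$ returns for each $t=2,\dots,q-1$. The depth intervals are disjoint, so no return is counted twice. ∎

### C. Proof of Lemma 4

We analyze the policy without its deadline, so that $\tau_i=\sigma_i$ and $\tau_j=\sum_iT_{ij}$. Truncation adds no switches. If truncation discards a good resource $j$, then $\tau_j\ge L$, and the loss $r_jL$ is at most $r_j\tau_j$. By (F3), each SPRT errs with probability at most $C_0/L$. Therefore
$$\Psi\le\sum_iE\big[(c+r_i1_{\{s_i=0\}})\nu_i\big]+\sum_{i\ne j}r_jE[T_{ij};s_j=0]+C.\tag{14}$$
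By (F4), the first sum is at most $\ell_1$ times the first sum in $A$, plus $C$.

Define
$$R_j=\sum_{t=2}^{\log^*L}a_{t-1}1_{\{M_j\ge a_t\}} .$$
We have $a_1e^{-a_2}=1$. For $t\ge3$, (2) gives $a_{t-1}e^{-a_t}\le2\ell_{t-1}/(\ell_{t-1}\ell_t)=2/\ell_t$. Hence (F3) and (2) give
$$E[R_j\mid s_j=0]\le C.\tag{15}$$
If $j$ is still pending after a probe at level $a_t$ with $2\le t\le\log^*L$, then $M_j\ge a_t$, and so $R_j\ge a_{t-1}$. Note that $R_j$ is independent of all other resources.

*Regret.* Let $j$ be good and $i\ne j$. Expectations in the following cases are conditional on $s_i$ and $s_j$.

1. **$g_i<g_j$.** Resource $i$ is first sensed after $j$ has been probed at level $a_2$. So $T_{ij}\le\nu_i1_{\{M_j\ge a_2\}}$, and $ET_{ij}\le C\ell_1e^{-\ell_2}=C$.

2. **$g_i>g_j$, with $i$ good.** Here $ET_{ij}\le E\nu_i\le\ell_1/I_i+C$.

3. **$g_i>g_j$, with $i$ bad.** While $j$ is pending, $i$ is probed only at levels at most $a_2+R_j$. So $T_{ij}\le\nu_i(a_2+R_j)$. By (F4) and (15), $ET_{ij}\le\ell_2/J_i+C$.

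4. **$g_i=g_j$, with $i$ bad.** If $j$ is pending during a sweep at level $a_{t-1}$ with $t\le q$, it has survived a probe at level $a_t$. So $T_{ij}\le\nu_i(a_q+R_j)$, and $ET_{ij}\le C\ell_q$.

5. **$g_i=g_j$, with $i$ good.** Now $r_j/I_i=r_i/I_j$, so (F2) gives
$$E[r_jT_{ij}+r_iT_{ji}]\le\frac{r_j}{I_i}E\big[-Y_i[\tau_j]-Y_j[\tau_i]\big]+C .$$
When the first of the two resources is decided, the other is either untouched or was left at a positive depth. The expression in brackets is therefore at most $\ell_1+C$ plus the overshoots of the two walks below $-\ell_1$. By (F4), the pair contributes at most $r_j\ell_1/I_i+C$.

Weighting these cases by the probabilities of the states and inserting them in (14) gives $\Psi\le A\ell_1+B\ell_2+C\ell_q$.

*Switches in the worst case.* A sweep of $\mathcal G$ makes at most $|\mathcal G|-1$ switches if the last resource sensed before it lies in $\mathcal G$, or if nothing has been sensed yet. Otherwise it may make one more, and this happens at most $m-1$ times in total. Hence
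$$H\le(q-1)(N-m)+(m-1)+(N-1)=S_q .$$

*Switches on average.* A sweep that starts with $n$ pending members makes at most $(n-1)^+$ switches. The exception is one extra switch when the previously sensed resource is already decided or lies outside $\mathcal G$, which occurs at most $N+m$ times.

For a class sweep, $(n-1)^+$ is at most $(b_{\mathcal G}-1)^+$ plus the number of pending good members. A good resource $j$ is pending at the start of at most $1+R_j$ sweeps of its class. The final sweep makes at most $N-1$ switches. So
$$H\le(q-1)\chi+\sum_{j:s_j=0}(1+R_j)+C,$$
and (15) gives $EH\le\beta q+C$. ∎

### D. Proof of Theorem 3: Achievability

Take $L$ so large that $q+1\le\log^*L$, and again ignore the deadline.

*Switches.* The first pass (step 2) makes at most $N-1$ switches. Let $n$ be the number of resources it does not utilize. If $n=0$, there are no more switches, so assume $n\ge1$. Let $u$ be the number of these $n$ resources that were probed at level $a_{q+1}$. Each of them used a token, so
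$$u\le p+(q-1)(N-n).$$

The sweep at level $a_q$ can sense only these $u$ resources, and so it makes at most $u$ switches. Each of the $q-1$ later sweeps makes at most $n-1$ switches, apart from one possible extra switch away from a resource utilized in the first pass.

That extra switch occurs at most once. It requires that $q\ge2$, that $n<N$, and that the sweep at level $a_q$ sensed nothing. In that case it is covered by the unused allowance $p+(q-1)(N-n)\ge1$. In all cases,
$$H\le N-1+p+(q-1)(N-n)+(q-1)(n-1)=S .$$

*Regret.* Inequalities (14) and (15) and case 5 of Appendix C apply unchanged. Let $i$ be bad and $j$ good, and let $\alpha_i\in\{a_q,a_{q+1}\}$ be the level of the first probe of $i$. If $j$ survives its first probe, then $R_j\ge a_q$. As in case 4,
$$T_{ij}\le\nu_i(\alpha_i+R_j)\ \text{ if }i<j,\qquad T_{ij}\le\nu_i(R_j)\ \text{ if }i>j .$$

The level $\alpha_i$ depends only on resources $1,\dots,i-1$. By (F3), with probability tending to one the first pass utilizes exactly the good resources. Hence $P(\alpha_i=a_q)\to P(z_{i-1}=0)$. Since $a_q\sim\ell_q$ and $a_{q+1}=o(\ell_q)$, (F4) gives
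$$\Psi\le A\ell_1+\frac{r\omega(1-\omega)}J\,\ell_q\sum_{i<j}P(z_{i-1}=0)+o(\ell_q).$$
The sum equals $\Gamma$, and $B=0$. Subtracting (5) finishes the proof. ∎

### E. Proof of Theorem 3: Converse

Consider policies with $H\le S$. By Appendix D, it suffices to treat those with $\Delta(\pi)=O(\ell_q)$. Take $\lambda=\ell_q^2$. For large $L$ this satisfies the hypothesis of Lemma 3. Also $y_q\sim\ell_q$, and $P(\Omega_\lambda^c)\to0$ by (6). Since $\chi=(b-1)^+$, Lemma 3 gives
$$U\le p+(q-1)(N-b)\quad\text{on }\Omega_\lambda.\tag{16}$$

List the resources as $i_1,\dots,i_N$ in the order of their first visits, and append any that are never sensed in increasing order. The index $i_{n+1}$ is determined by the policy's random seed and the sample sequences of $i_1,\dots,i_n$. The resources are independent and identical. Hence the pairs (state, sample sequence), listed in this order, are i.i.d. and independent of the seed.

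Among $i_1,\dots,i_n$, let $b_n$ be the number of bad resources and $U_n$ the number counted by $U$. Both depend only on the seed and the first $n$ pairs. Let
$$V_n=\{U_n>p+(q-1)(n-b_n)\}.$$
If $V_n$ occurs and $i_{n+1},\dots,i_N$ are all bad, then (16) fails. By independence,
$$(1-\omega)^{N-n}P(V_n)\le P(\Omega_\lambda^c)\to0 .$$
So the event $G=\Omega_\lambda\setminus\bigcup_nV_n$ has probability tending to one.

Drive the walk (9) by the states $s_{i_1},\dots,s_{i_N}$, and let
$$e_n=\#\{v\le n:\ s_{i_v}=1,\ z_{v-1}=0\}.$$
By induction, $z_n=p+(q-1)(n-b_n)-b_n+e_n$.

We claim that $e_n\le b_n-U_n$ on $G$. This is clear if $e_n=0$. Otherwise let $v\le n$ be the last index counted by $e_n$. Then $z_v=0$, and since $V_v$ does not occur,
$$e_n=e_v=b_v-p-(q-1)(v-b_v)\le b_v-U_v\le b_n-U_n .$$

On $G$, therefore, at least $e_{n-1}$ bad resources reach $X_i\ge y_q$ before $i_n$ is first sensed, and hence before $\tau_{i_n}$. Here every $\theta_{ij}$ is zero, so Doob's inequality for the submartingale in (F2) gives
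$$W_{ij}\ge y_q\,P\Big(\max_{k\le\tau_j}X_i[k]\ge y_q,\ s_i=1,\ s_j=0\Big).$$
Summing over the pairs, and using the independence of the listed states,
$$\sum_{i\ne j}W_{ij}\ge y_q\,E\Big[\sum_{n=2}^N1_{\{s_{i_n}=0\}}\,e_{n-1};\,G\Big]=y_q\big(\omega(1-\omega)\Gamma-o(1)\big).$$
The first inequality in (6) now gives
$$\Delta(\pi)\ge\Big(\frac{r\omega(1-\omega)}J\,\Gamma-o(1)\Big)\ell_q ,$$
which completes the proof. ∎
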